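# ON MARGINALS OF STRICTLY POSITIVE MARKOVIAN DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the classes obtained by marginalizing, to a set $T$, the strictly positive distributions that satisfy a finite list of conditional independence statements. All state spaces are finite and none is fixed in advance. A class of strictly positive distributions over $T$ arises in this way iff it contains the one-point distribution, is closed under products and under splitting of states, and is a recursively enumerable union of semialgebraic sets defined over the rationals. This determines, in the strictly positive framework, the least precollapsible family containing the models of structural imsets. The main tool is a list of six statements that lets strictly positive variables encode functional dependence exactly. As a consequence, deciding whether such a class of marginals is again a conditional independence model is $\Pi^1_1$-complete, even if $T$ has two elements.

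## 1. Introduction

Studený [14] called a method of describing classes of distributions *precollapsible* if the marginals of every described class form a described class again. He proved this property for undirected graphs when zero probabilities are allowed, and for hypergraphs when they are not. He proposed it as a criterion for choosing a method of description, and raised the question for structural imsets, which describe all conditional independence structures. His Example 5.1 shows that marginals of strictly positive Markovian distributions may obey constraints other than conditional independence. One is therefore led to ask what has to be added to conditional independence to make it precollapsible.

This paper gives the complete answer for strictly positive distributions with finite, unrestricted domains (Theorem 6.1). A class of marginals evidently contains the one-point distribution, is closed under products and under splitting of states, and can be listed by an algorithm as a union of semialgebraic sets. We show that these conditions are also sufficient. For example, the strictly positive distributions of finite-dimensional quantum Bell experiments are exactly the marginals of one strictly positive conditional independence model.

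The constructions by which Li [10] and Kühne and Yashfe [7] encode algebra in conditional independence rest on functional dependence. Under a strictly positive distribution, however, no nonconstant variable is a function of the others. Section 3 removes this obstacle by showing that functional dependence can be imposed exactly on *sufficient statistics* of strictly positive variables. Sections 4 and 5 use this to force a product structure and to describe an enumerable class in each factor. The characterization is proved in Section 6 and applied in Section 7. Related work is treated in the final discussion.

## 2. Basic concepts

### 2.1. MARKOVIAN CLASSES

For a nonempty finite set $N$ of variables, $\mathcal P(N)$ is the class of probability distributions on all products $\prod_{i\in N}\mathbf X_i$ of nonempty finite sets. The strictly positive ones form $\mathcal P_+(N)$. For $\emptyset\ne T\subset N$, the class of marginals for $T$ of members of $\mathcal K\subset\mathcal P(N)$ is denoted by $\mathcal K^T$. Juxtaposed capital letters denote joint variables.

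A *list* $\mathcal L$ over $N$ is a set of conditional independence statements $A\perp B\mid C$, where $A,B,C\subset N$ are pairwise disjoint and $A,B$ are nonempty. The distributions satisfying $\mathcal L$ form the class $\mathcal M(\mathcal L)$, and $\mathcal M_+(\mathcal L)=\mathcal M(\mathcal L)\cap\mathcal P_+(N)$. The classes $\mathcal M(\mathcal L)$ are precisely the classes of discrete distributions Markovian with respect to structural imsets: to $\mathcal L$ corresponds the sum of its semi-elementary imsets [15].

An extension of a marginal of $P$ by new variables gives an extension of $P$, since one can multiply $P$ by the conditional distribution of the new variables. This preserves strict positivity. It allows us to add groups of auxiliary variables one at a time.

### 2.2. ADMISSIBLE CLASSES

The *product* of distributions $P$ on $\prod_{i\in T}\mathbf X_i$ and $Q$ on $\prod_{i\in T}\mathbf Y_i$ is the distribution $P(x)Q(y)$ on $\prod_{i\in T}(\mathbf X_i\times\mathbf Y_i)$. The empty product is the one-point distribution. We call $P$ a *splitting* of $Q$ if
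$$P(x)=Q\big([f_i(x_i)]_{i\in T}\big)\cdot\prod_{i\in T}r_i(x_i),$$
where $f_i:\mathbf X_i\to\mathbf Y_i$ is onto and $r_i>0$ sums to 1 on each fibre of $f_i$. Relabelling of states is a special case.

A *piece* is the set of distributions on one domain that satisfy finitely many inequalities $g\ge0$, where the $g$ are polynomials with integer coefficients. A class is *enumerable* if, up to relabelling, it is the union of a computable sequence of pieces. Arbitrary semialgebraic sets defined over $\mathbb Q$ lead to the same notion, because $g>0$ iff $kg-1\ge0$ for some natural $k$.

A class $\mathcal K\subset\mathcal P_+(T)$ is *admissible* if

- it contains the one-point distribution and is closed under products,
- it is closed under splitting,
- it is enumerable.

If $|T|=1$, the only admissible class is $\mathcal P_+(T)$. In Sections 3–5 we suppose $|T|\ge2$.

### 2.3. SYSTEMS

We need an intermediate language in which zeros are permitted. Its variables are random variables on a finite probability space, and only the partitions they induce matter. The number of values of $\alpha$ having positive probability is $|\alpha|$.

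A *system* $\Phi$ is a finite set of conditions on variables $\xi_v$, $v\in V$, where $T\subset V$. For possibly overlapping tuples $\alpha,\beta,\gamma$ of these variables, two kinds of conditions are allowed:

- $\alpha\perp\beta\mid\gamma$;
- $\alpha$ is *complete for* $\beta$, that is, $E[f(\beta)\mid\alpha]=0$ implies $f(\beta)=0$. Equivalently, the joint probability table of $\alpha$ and $\beta$ has rank $|\beta|$.

We write $\alpha\le\beta$ if $\alpha$ is a function of $\beta$, which is the condition $\alpha\perp\alpha\mid\beta$. We write $\alpha\equiv\beta$ if $\alpha\le\beta\le\alpha$. The class $\mathcal S(\Phi)$ consists of the distributions of $\xi_T$ in solutions of $\Phi$, each taken on the product of the ranges.

With auxiliary variables, and possibly a larger probability space, one has the following standard devices (see [8, 9]).

**(D1)** $\alpha\perp\beta\mid\gamma$ iff there is $\theta$ with $\theta\perp(\alpha,\gamma)$ and $\beta\le(\gamma,\theta)$. For the construction, let $\theta$ have a coordinate for each value $g$ of $\gamma$. It equals $\beta$ if $\gamma=g$, and is otherwise drawn independently from the distribution of $\beta$ given $g$.

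**(D2)** Three pairwise independent variables, each a function of the other two, are uniform and have equally many values. Two such triples $(\theta,\upsilon,\upsilon')$ and $(\theta',\upsilon,\upsilon'')$ express that $\theta,\theta'$ are uniform and $|\theta|=|\theta'|$.

**(D3)** The statement "$\theta$ is uniform and $|\mu|\le|\theta|$" is expressed by taking $\theta'$ as in (D2) and $\upsilon$ with $\upsilon\perp\mu$ and $\mu\le(\upsilon,\theta')$.

In (D2) and (D3) the auxiliary variables are obtained by adding an independent uniform variable modulo $|\theta|$.

A *system with a coin* has a distinguished variable $c$. The class $\mathcal S_c(\Phi)$ is defined like $\mathcal S(\Phi)$, using only the solutions in which $c$ is uniform on two values.

## 3. Functional dependence without zeros

In this section every system is translated into a list for strictly positive distributions.

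For strictly positive variables $B,Y$, let $V(B|Y)$ be the linear span of the functions $y\mapsto P(b|y)$. It contains the constants. Its dimension is the rank of the joint table, so it equals $\dim V(Y|B)$. Directly from the definition,
$$B\perp Y\mid A\ \Rightarrow\ V(B|Y)\subset V(A|Y),\tag{1}$$
$$A\perp B\mid Y\ \Rightarrow\ V(AB|Y)=V(A|Y)\cdot V(B|Y),\tag{2}$$
where the product of two spaces is the span of pointwise products.

An *algebra* is a space of functions of $y$ that contains the constants and is closed under multiplication. It consists of all functions constant on the blocks of some partition. In particular, it is closed under division by its positive members.

On a set with $n$ elements put $K_\varepsilon(z|b)=(1-\varepsilon)[z=b]+\varepsilon/n$, where $0<\varepsilon<1$. This is an invertible matrix. A variable drawn from $K_\varepsilon(\cdot|B)$ with fresh randomness is a *noisy copy* of $B$.

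**LEMMA 3.1** *Every strictly positive distribution of $(B,W)$ has a strictly positive extension by variables $Z,M$ such that $Z\perp W\mid B$, $\ M\perp B\mid Z$ and $W\perp B\mid M$.*

**Proof.** The inverse of $K_\eta$ tends to the identity as $\eta\to0$. So for a small fixed $\eta$ there is a strictly positive stochastic matrix $L$ with $P(w|b)=\sum_mK_\eta(m|b)L(w|m)$. For $\varepsilon<\eta$ define $\varepsilon'$ by $(1-\varepsilon)(1-\varepsilon')=1-\eta$. Then $K_\varepsilon$ followed by $K_{\varepsilon'}$ is $K_\eta$. Put
$$P(z,m,w|b)=K_\varepsilon(z|b)K_{\varepsilon'}(m|z)P(w|b)\quad\text{for }z\ne b,$$
$$P(b,m,w|b)=K_\eta(m|b)L(w|m)-\sum_{z\ne b}P(z,m,w|b).$$
All values are positive for small $\varepsilon$. Summing out $m$, $w$ or $z$ gives, respectively,
$$K_\varepsilon(z|b)P(w|b),\qquad K_\varepsilon(z|b)K_{\varepsilon'}(m|z),\qquad K_\eta(m|b)L(w|m).$$
These are the three required factorizations. □

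For disjoint nonempty sets of variables $A,B,Y$, let $\Gamma(B,A|Y)$ be the following list, in which $S,Z,M$ are new variables:
$$\begin{array}{lll}
\text{(i) } A\perp B\mid Y, &\quad\text{(ii) } S\perp AY\mid B, &\quad\text{(iii) } Z\perp YS\mid B,\\[2pt]
\text{(iv) } M\perp B\mid Z, &\quad\text{(v) } Y\perp B\mid M, &\quad\text{(vi) } Z\perp Y\mid AS.
\end{array}$$
Like (1), it compares $V(B|Y)$ with $V(A|Y)$. Unlike (1), it can hold when $B$ is very informative about $Y$ and $A$ is almost independent of $Y$.

**LEMMA 3.2**

(a) *If a strictly positive distribution satisfies $\Gamma(B,A|Y)$, then $\dim V(B|Y)\le\dim V(A|Y)$. If moreover $V(A|Y)$ is an algebra, then $V(B|Y)\subset V(A|Y)$.*

(b) *Let a strictly positive distribution of $(Y,A,B)$ satisfy $A\perp B\mid Y$, and let $V(A|Y)$ be an algebra containing $V(B|Y)$. Then it has a strictly positive extension satisfying $\Gamma(B,A|Y)$.*

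**Proof.** (a) By (iv), (v) and (1), $V(Y|B)\subset V(M|B)\subset V(Z|B)$. Fix a value $s$ and let $P_s$ be the distribution given $S=s$. By (i)–(iii),
$$P_s(y|b)=P(y|b),\qquad P_s(z|b,y)=P(z|b),\qquad P_s(a|y)=P(a|y).$$
Consider the operator $\Pi g=E_s[g(B)\mid Y]$ between the $L^2$ spaces of $P_s$. Its adjoint $\Pi^*f=E_s[f(Y)\mid B]$ has range $V(Y|B)$. Since $\Pi$ and $\Pi\Pi^*$ have the same range,
$$\operatorname{range}\Pi=\Pi\,V(Y|B)\subset\Pi\,V(Z|B)=\operatorname{span}_z\{y\mapsto P_s(z|y)\}\subset V(A|Y),$$
where the last inclusion follows from (vi).

On the other hand, put $v(y)=P(s|y)$. Then
$$\Pi g(y)=v(y)^{-1}\sum_b g(b)P(s|b)P(b|y).$$
All $P(s|b)$ are positive, so the range of $\Pi$ is $v^{-1}V(B|Y)$. Hence $v^{-1}V(B|Y)\subset V(A|Y)$, which gives the inequality. It also gives $v^{-1}\in V(A|Y)$. If this space is an algebra, it contains $v$, and therefore $V(B|Y)$.

(b) Apply Lemma 3.1 with $W=Y$, and let $K(z|b)>0$ be the resulting conditional distribution of $Z$. Return to $(Y,A,B)$ and let $S$ be a noisy copy of $B$ with parameter $\delta$. Then (ii) holds. The functions
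$$h_{z,s}(y)=\sum_bP(b|y,s)K(z|b)=\frac{\sum_bP(b|y)K_\delta(s|b)K(z|b)}{\sum_bP(b|y)K_\delta(s|b)}$$
are quotients of members of $V(B|Y)$, so they lie in $V(A|Y)$. As $\delta\to0$, $h_{z,s}$ tends to the constant $K(z|s)$.

The map $g\mapsto E[g(A)\mid Y]$ has range $V(A|Y)$. Fix a linear right inverse $\Lambda$ with $\Lambda1=1$, and put $g_{z,s}=\Lambda h_{z,s}$. Then $\sum_zg_{z,s}=1$, and $g_{z,s}$ also tends to $K(z|s)$. For small $\delta$ the formula
$$P(z|y,a,b,s)=K(z|b)+g_{z,s}(a)-h_{z,s}(y)$$
therefore defines a strictly positive conditional distribution.

Given $(y,b,s)$, the variable $A$ has distribution $P(a|y)$. Averaging over $a$ gives $K(z|b)$, which proves (iii). Given $(y,a,s)$, the variable $B$ has distribution $P(b|y,s)$. Averaging over $b$ gives $g_{z,s}(a)$, which proves (vi). Finally, $(B,Y,Z)$ has the same distribution as in Lemma 3.1, so $M$ can be added to satisfy (iv) and (v). □

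**THEOREM 3.1** *From every system $\Phi$ one can compute a list $\mathcal L$ over some $N\supset T$ such that $\mathcal M_+(\mathcal L)^T$ is the class of all splittings of strictly positive members of $\mathcal S(\Phi)$.*

**Proof.** Using (D1) and naming tuples by new variables, we may suppose that each condition of $\Phi$ has one of the forms $\xi_a\le(\xi_b,\xi_d)$, $\ \xi_a\perp\xi_b$, or "$\xi_a$ is complete for $\xi_b$".

Denote the variables of $T$ by $X_i$. Take a further variable $X_0$ and put $Y=X_0X_T$. For each $v\in V$ take three variables $R_v^1,R_v^2,R_v^3$. The list $\mathcal L$ consists of the following statements, with new auxiliary variables for each use of $\Gamma$.

1. Each $R_v^j$ is independent of all the other variables $R$ together, given $Y$.
2. $\Gamma(R_v^jR_v^k,R_v^l\,|\,Y)$ for $v\in V$ and $\{j,k,l\}=\{1,2,3\}$.
3. $\Gamma(R_a^1,R_b^2R_d^3\,|\,Y)$ for each condition $\xi_a\le(\xi_b,\xi_d)$.
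4. $R_a^1\perp R_b^2$ for each condition $\xi_a\perp\xi_b$.
5. For each condition "$\xi_a$ is complete for $\xi_b$", with new variables $Z',M'$: $\ M'\perp R_b^2\mid Z'$, $\ Y\perp R_b^2\mid M'$ and $\Gamma(Z',R_a^1\,|\,R_b^2)$.
6. For $i\in T$: $\ R_i^1\perp X_0X_{T\setminus i}\mid X_i$ and $\Gamma(X_{T\setminus i},R_i^1\,|\,X_i)$.

Let $P\in\mathcal M_+(\mathcal L)$. Fix $v$ and write $V_j=V(R_v^j|Y)$. Item 2, formula (2) and Lemma 3.2(a) give $\dim(V_j\cdot V_k)\le\dim V_l$. Since $V_j\cdot V_k$ contains $V_j$ and $V_k$, all these dimensions are equal, and $V_j=V_j\cdot V_k=V_k$. Thus $V_1=V_2=V_3$ is an algebra. Let $\xi_v$ be the function of $Y$ given by its partition. We check that these variables solve $\Phi$.

Item 3 gives the functional dependences, by (2) and Lemma 3.2(a). Item 4, with item 1, says that every function of $\xi_a$ is uncorrelated with every function of $\xi_b$. Item 5 gives
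$$|\xi_b|=\dim V(Y|R_b^2)\le\dim V(Z'|R_b^2)\le\dim V(R_a^1|R_b^2).$$
The joint table of $R_a^1,R_b^2$ is that of $\xi_a,\xi_b$ multiplied by a matrix on each side. Hence the latter table has rank $|\xi_b|$.

By item 6, for $i\in T$ the variable $\xi_i$ is a function of $X_i$, and $P(x_{T\setminus i}|x_i)$ depends on $x_i$ only through $\xi_i$. So the ratio $P(x_T)/\prod_{i\in T}P(x_i|\xi_i)$ depends on each $x_i$ only through $\xi_i$. Summation over fibres shows that this ratio is the distribution $Q$ of $\xi_T$. Thus $Q\in\mathcal S(\Phi)$ is strictly positive and $P^T$ is a splitting of $Q$.

Conversely, take a solution of $\Phi$ in which $\xi_T$ is strictly positive, together with any splitting of its distribution. Draw each $X_i$ from the fibre over $\xi_i$ with the weights $r_i$. By (D1) there is $X_0\perp X_T$ such that all $\xi_v$ are functions of $Y=X_0X_T$. With $X_0$ taken on its range, $Y$ is strictly positive. Let the $R_v^j$ be noisy copies of the $\xi_v$. Then $V(R_v^j|Y)$ is the algebra of functions of $\xi_v$.

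Items 1 and 4 and the first statement of item 6 now hold. The lists $\Gamma$ in items 2, 3 and 6 can be satisfied by Lemma 3.2(b). For item 5, first apply Lemma 3.1 with $B=R_b^2$ and $W=YR_a^1$ to obtain $Z',M'$. By completeness and invertibility of the noise, $V(R_a^1|R_b^2)$ is the algebra of all functions of $R_b^2$. So Lemma 3.2(b) applies again. □

## 4. Products

In this section the assumption that a variable is a fair coin is removed, at the price of admitting products of solutions. Elements of the ring $\mathbb F_2^n$ are identified with subsets of $\{1,\dots,n\}$.

**LEMMA 4.1** *There is a system whose solutions, restricted to six of its variables, are up to relabelling exactly the tuples*
$$\sigma_1,\quad\sigma_2,\quad\sigma_3,\quad\sigma_1\sigma_2,\quad\sigma_1+\sigma_1\sigma_2,\quad\sigma_1\sigma_3,$$
*where $n\ge0$ and $\sigma_1,\sigma_2,\sigma_3$ are independent and uniform on $\mathbb F_2^n$.*

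**Proof.** We use the following result [10, Propositions 5 and 6]. Let $\theta_1,\theta_2,\theta_3$ be independent. Let the six triples $(\theta_i,\theta_j,\theta_{ij})$ and $(\theta_k,\theta_{ij},\theta_{123})$, where $\{i,j,k\}=\{1,2,3\}$, be as in (D2). Then the values can be labelled by a finite abelian group $G$ so that $\theta_{ij}=\theta_i+\theta_j$ and $\theta_{123}=\theta_1+\theta_2+\theta_3$.

Add the condition $\theta_{12}\le(\theta_{13},\theta_{23})$. Comparing the points $(g,g,-g)$ and $(0,0,0)$ gives $2g=0$ for all $g\in G$. Put $(\pi_1,\pi_2,\pi_3)=(\theta_1,\theta_2,\theta_{12})$, so that $\pi_1+\pi_2+\pi_3=0$. Take a variable $\omega$ independent of this triple.

*Functions with values in $G$.* Call $(\lambda_1,\lambda_2,\lambda_3)$ a *code* if
$$\lambda_i\perp\omega,\qquad(\lambda_i,\omega)\equiv(\pi_i,\omega),\qquad\pi_k\le(\lambda_i,\lambda_j)\qquad\text{for }\{i,j,k\}=\{1,2,3\}.$$
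Then $\pi_i=\varphi_{i,\omega}(\lambda_i)$ for bijections $\varphi_{i,\omega}$ from the range of $\lambda_i$ onto $G$. For all $l,l'$, the sum $\varphi_{i,\omega}(l)+\varphi_{j,\omega}(l')$ does not depend on $\omega$. So, for a fixed $\omega_0$, the difference $\varphi_{i,\omega}(l)-\varphi_{i,\omega_0}(l)$ is an element $f(\omega)$ that depends on neither $i$ nor $l$. The codes are therefore exactly the triples $\lambda_i^f\equiv\pi_i+f(\omega)$, and $f$ is determined up to an additive constant. Moreover:

- $f+g+h$ is constant iff $\lambda_3^h\le(\lambda_1^f,\lambda_2^g)$, because the pair on the right is independent of $\omega$;
- $f(\omega)$ is uniform on $G$ iff $\lambda_1^f\perp\pi_1$;
- a variable $\zeta\le\omega$ is equivalent to $f(\omega)$ iff $(\zeta,\pi_1)\equiv(\lambda_1^f,\pi_1)$.

Thus a system can refer to $G$-valued functions of $\omega$ and to their sums.

*Multiplication.* Take $G$-valued $\sigma_1,\sigma_2,\sigma_3$, independent and uniform, and $G$-valued $w_{ij}=w_{ji}\le(\sigma_i,\sigma_j)$. For all $\{i,j,k\}=\{1,2,3\}$ require
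$$w_{ik}+w_{jk}\le(\sigma_i+\sigma_j,\ \sigma_k),\tag{3}$$
$$\sigma_1+w_{12}+w_{13}+w_{23}\le(\sigma_1+\sigma_2,\ \sigma_1+\sigma_3),\tag{4}$$
$$w_{ik}\perp w_{ik}+\sigma_i\mid\sigma_k.\tag{5}$$
These conditions hold for $G=\mathbb F_2^n$ and $w_{ij}=\sigma_i\sigma_j$. Consider now an arbitrary solution.

Given $\sigma_k=z$, condition (3) is Pexider's equation. So $w_{ik}$ and $w_{jk}$ are affine in $\sigma_i$ and $\sigma_j$, respectively, with a common additive part $L_z^k$. Put $a_k=L_0^k$ and $b_k(x,z)=L_z^k(x)+a_k(x)$. Then
$$w_{ij}=b_j(\sigma_i,\sigma_j)+a_j(\sigma_i)+a_i(\sigma_j)+\text{const}.$$
Exchanging $i$ and $j$ gives $b_j(x,y)=b_i(y,x)$ for $i\ne j$. Hence all $b_k$ equal one symmetric biadditive map $b$. Comparing the points $(t,t,t)$ and $(0,0,0)$ in (4) gives $b(t,t)=t$.

Let $L=L_z^k$. By (5), for each $x$ there is $x'$ with $Lx'=Lx$ and $Lx'+x'=0$. Thus $x'=Lx$, and so $L^2=L$. In particular $a_k^2=a_k$. Writing $B_z=b(\cdot,z)$, we obtain
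$$B_z^2+B_za_k+a_kB_z=B_z.\tag{6}$$
Adding the instances of (6) for $y$, $z$ and $y+z$ gives $B_yB_z=B_zB_y$. As $b$ is symmetric, it is associative. So $G$ is a finite Boolean ring, that is, $G\cong\mathbb F_2^n$.

Now $B_z^2=B_z$, and (6) says that $a_k$ commutes with all $B_z$. Hence $a_k$ is multiplication by $e_k=a_k(1)$. After relabelling $\sigma_k$ as $\sigma_k+e_k$, we have $w_{ij}=\sigma_i\sigma_j+\text{const}$. □

**LEMMA 4.2** *From every system $\Phi$ with a coin one can compute a system $\Phi'$ such that $\mathcal S_c(\Phi)\subset\mathcal S(\Phi')$, and each member of $\mathcal S(\Phi')$ is, up to relabelling, a possibly empty product of members of $\mathcal S_c(\Phi)$.*

**Proof.** Let $\xi_V$ be the variables of $\Phi$, including $c$. Add the system of Lemma 4.1 and the conditions $c\equiv\sigma_3$ and $(\sigma_1,\sigma_2)\perp\xi_V$. Put
$$\tau=\sigma_1,\qquad\tau'=\sigma_1\sigma_2,\qquad\tau''=\sigma_1+\sigma_1\sigma_2.$$
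Then $(\tau',\tau'')$ ranges over all pairs of disjoint sets, and $\tau$ is their union. For each $v\in V$ add variables $\alpha_v,\alpha_v',\alpha_v''$ and require:

- $\tau\le\alpha_v\le(\tau,\xi_v)$, $\ \tau'\le\alpha_v'\le(\tau',\xi_v)$ and $\tau''\le\alpha_v''\le(\tau'',\xi_v)$;
- $(\alpha_v,\sigma_1,\sigma_2)\equiv(\alpha_v',\alpha_v'',\sigma_1,\sigma_2)$;
- $\alpha_V'\perp\alpha_V''\mid(\sigma_1,\sigma_2)$;
- each of $\alpha_v'$ and $\alpha_v''$ is complete for $\xi_v$;
- $\alpha_c\equiv(\sigma_1,\sigma_1\sigma_3)$.

This is $\Phi'$. A solution of $\Phi$ with a fair coin extends with $n=1$. Namely, let $\alpha_v$ equal $\xi_v$ when $\tau=1$ and a blank symbol otherwise, and define $\alpha_v',\alpha_v''$ in the same way.

Consider any solution of $\Phi'$. On $\{\tau=I\}$ the variable $\alpha_v$ is a function of $\xi_v$, which we denote by $F_v(I)$. Define $F_v'(I)$ and $F_v''(I)$ similarly. For disjoint $I,J$ we have
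$$F_v(I\cup J)\equiv(F_v'(I),F_v''(J)),\qquad F_V'(I)\perp F_V''(J).\tag{7}$$
In particular, $F_v''(\emptyset)$ is independent of every $F_v'(I)$. So each centred function of it has zero conditional expectation given $\alpha_v'$. By completeness $F_v''(\emptyset)$ is constant, and likewise $F_v'(\emptyset)$.

Therefore (7) gives $F_v(I)\equiv F_v'(I)\equiv F_v''(I)$. By induction, $F_v(I)\equiv(F_v(\{j\}))_{j\in I}$, and the tuples $F_V(\{j\})$, $1\le j\le n$, are mutually independent.

If a function of $\xi_v$ has zero conditional expectation given $F_v(\{1,\dots,n\})$, then the same holds given each $F_v(I)$, and so given $\alpha_v'$. By completeness this function vanishes. Hence $\xi_v\equiv F_v(\{1,\dots,n\})$, and $\xi_V$ is a product of $n$ factors. In the $j$-th factor, $c$ is the $j$-th bit of $\sigma_3$.

Each factor solves $\Phi$. Indeed, conditional mutual information is nonnegative and additive over factors, while ranks and numbers of values are multiplicative. □

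## 5. Enumerable classes

In this section every enumerable class of strictly positive distributions is described by a system with a coin.

An *extended system* has a fair coin $c$, finitely many variables and finitely many *events*, which may be null or sure. Its conditions are of two kinds:

- Boolean identities between events, that is, requirements that certain intersections of events and complements be null;
- statements "$\alpha\perp\beta\mid\gamma$ on $E$", where the tuples consist of variables and indicators of events. Such a statement refers to the distribution given $E$, and is void if $E$ is null.

The class $\mathcal S_c$ is defined as before.

**LEMMA 5.1** *From every extended system $\Psi$ one can compute a system $\Phi$ with a coin such that $\mathcal S_c(\Phi)=\mathcal S_c(\Psi)$.*

**Proof.** Take a variable $\omega$ of which all variables of $\Psi$ are functions. Take also $\upsilon,\lambda$ with $\upsilon\perp\omega$, $\lambda\perp\omega$ and $\omega\le(\upsilon,\lambda)$. This can be satisfied by $\lambda=\omega+\upsilon$ modulo $|\omega|$. Since $c\le\omega$, the variable $\upsilon$ is not constant.

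A *switch* consists of $\epsilon\le\omega$ with $|\epsilon|\le2$, expressed by (D3), and of variables $\kappa^+,\kappa^-$. Each of these two is required to be complete for $\upsilon$, and
$$\epsilon\le\kappa^\pm\le(\epsilon,\upsilon),\qquad\kappa^+\perp\kappa^-\mid\epsilon,\qquad\upsilon\le(\kappa^+,\kappa^-).$$
On $\{\epsilon=e\}$ the variable $\kappa^\pm$ partitions the range of $\upsilon$ into $n_e^\pm$ blocks, and $n_e^+n_e^-=|\upsilon|$. The joint table of $\kappa^+$ and $\upsilon$ has rank at most $1+\sum_e(n_e^+-1)$. This is less than $|\upsilon|$ if all $n_e^+$ are proper divisors of $|\upsilon|$. So $n_e^+=|\upsilon|$ for one value of $\epsilon$, and in the same way $n_e^-=|\upsilon|$ for the other.

A switch thus determines an event $E$ such that $\kappa^+$ is constant on $E$ and reveals $\upsilon$ outside $E$. Call $\kappa^+$ the *mask* of $E$. Then $\kappa^-$ is the mask of the complement. Conversely, every event that is determined by $\omega$ and has probability in $(0,1)$ has a switch.

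Let $\kappa$ be the tuple of masks of several events with intersection $F$. Then $F$ is null iff $\upsilon\le\kappa$. For $\alpha,\beta,\gamma\le\omega$,
$$\alpha\perp\beta\mid\gamma\ \text{ on }F\quad\Longleftrightarrow\quad\alpha\perp\beta\mid(\gamma,\lambda,\kappa).$$
Indeed, outside $F$ the pair $(\lambda,\kappa)$ reveals $\omega$. On $F$ the tuple $\kappa$ is constant and $\lambda$ is independent of $\omega$.

Take a switch for an event $C$ independent of $(\xi_T,c)$, and a switch for an event $E^*$ for each event $E$ of $\Psi$. Impose every condition of $\Psi$ after intersecting with $C$. Here $E^*$ replaces $E$, and its variable $\epsilon$ replaces the indicator of $E$. Any solution, conditioned on $C$, solves $\Psi$ with the same distribution of $(\xi_T,c)$. Conversely, given a solution of $\Psi$, adjoin an independent event $C$ of probability $1/2$ and put $E^*=(E\cap C)\cup(E^c\cap C^c)$. This event has probability $1/2$, so it has a switch. □

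**LEMMA 5.2** *From an enumeration of an enumerable class $\mathcal K\subset\mathcal P_+(T)$, closed under relabelling, one can compute an extended system $\Psi$ with $\mathcal S_c(\Psi)=\mathcal K$.*

**Proof.** Let $T=\{1,\dots,k\}$, $k\ge2$.

*Circuits.* A *circuit* is a finite set $D$ with unary relations Zero and One, ternary relations Mul and Avg, and a $(k+1)$-ary relation Out. The last must be the graph of a map $o:\mathbf X_1\times\dots\times\mathbf X_k\to D$, where $\mathbf X_i\subset D$. A *valuation* is a map $t:D\to[0,1]$ such that

- $t=0$ on Zero and $t=1$ on One,
- $t(d)=t(a)t(b)$ whenever $\mathrm{Mul}(a,b,d)$,
- $t(d)=(t(a)+t(b))/2$ whenever $\mathrm{Avg}(a,b,d)$.

Its *output* is $t\circ o$.

For each piece one can compute a circuit whose outputs form that piece. To do so, write each inequality, including the two expressing normalization, as $f\ge g$ with nonnegative integer coefficients. For large $r$, both $2^{-r}f$ and $2^{-r}g$ are obtained from the probabilities, 0 and 1 by multiplying and averaging. The inequality then says that $2^{-r}g=s\cdot2^{-r}f$ for some $s\in[0,1]$. Thus $\mathcal K$ is the class of outputs of a computable sequence of circuits.

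Consider the structures $D$ that arise, up to isomorphism, by adding isolated elements to a circuit listed within $|D|$ steps. This class belongs to NP. Fagin's theorem [4] says that an isomorphism-closed NP class of finite relational structures consists of the reducts of the finite models of a first-order sentence with additional relation symbols. The sentence is obtained effectively. Fix such a sentence $\varphi$ in prenex form. The outputs of its finite models are exactly the members of $\mathcal K$.

*A common set of labels.* Let $\eta=(\eta_1,\dots,\eta_m)$ consist of *probes* $\eta_1,\dots,\eta_{k+1}$, one variable for each quantifier of $\varphi$, the variables $\xi_1,\dots,\xi_k$, and some dummy variables. The dummies make $m$ a power of two that exceeds the number of atomic formulas used below.

By (D2) we can require an event to be *fair*, that is, to have probability $1/2$. Independent fair events give two uniform variables $J,J'$ on $\{1,\dots,m\}$, and every event determined by them is available as a Boolean combination. Require $J,J',\eta$ to be independent.

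Take $\mu\le(J,\eta)$ with $\mu\equiv\eta_j$ on $\{J=j\}$ for each $j$. Let $D$ be the range of $\mu$. This labels the values of all $\eta_j$ by elements of $D$ so that $\mu=\eta_J$. By (D3), require each probe and each universally quantified variable to be uniform with at least $|\mu|$ values. It is then uniform on $D$.

For any map $a$ of $\{1,\dots,m\}$ into itself, the variable $\eta_{a(J)}$ is also available. First take $\mu'\le(J',\eta)$ with $\mu'\equiv\mu$ on $\{J'=J\}$, which forces $\mu'\equiv\eta_{J'}$. Then take $\nu\le(J,\eta)$ with $\nu\equiv\mu'$ on $\{J'=a(J)\}$, which forces $\nu\equiv\eta_{a(J)}$.

*Atomic formulas.* For $i\ne j$, an event $E$ determined by $\eta$ equals $\{\eta_i=\eta_j\}$ iff
$$\mu\le\eta\ \text{ on }E\cap\{J\in\{i,j\}\},\qquad J\le(\mu,\eta)\ \text{ on }E^c\cap\{J\in\{i,j\}\}.$$

For a $p$-ary relation symbol, list all argument tuples used with it, in $\varphi$ or in the table below, as $(\eta_{a_1(j)},\dots,\eta_{a_p(j)})$, $1\le j\le m$. Repetitions are allowed. Take events $E_j$ determined by $\eta$. Require the indicator of $\bigcup_j(E_j\cap\{J=j\})$ to be a function of $(\eta_{a_1(J)},\dots,\eta_{a_p(J)})$. This holds iff there is a single relation on $D$ such that each $E_j$ is the event that the $j$-th tuple belongs to it.

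Require the universal variables to be independent, and each existential variable to be a function of the preceding universal ones. Require the quantifier-free part of $\varphi$ to hold surely, which is a Boolean identity. Then $D$ with these relations is a model of $\varphi$.

*The valuation.* Let $\gamma$ be the tuple of probes. Require the probes and $\xi_T$ to be mutually independent. Take events $H_1,\dots,H_{k+1}$, mutually independent given $\gamma$, such that $J$ is independent of these events and $\eta$ together. Put $H=\bigcup_{j\le k+1}(H_j\cap\{J=j\})$ and require
$$1_H\perp(J,\gamma)\mid\mu\quad\text{on }\{J\le k+1\}.$$
This says that $P(H_j\mid\gamma)=t(\eta_j)$ for a single map $t:D\to[0,1]$.

For an event $E$ determined by $\gamma$, we can express that $P(F\mid\gamma)=P(F'\mid\gamma)$ on $E$. Take a fair event $C$ independent of $(\gamma,1_F,1_{F'})$, and require $(F\cap C)\cup(F'\cap C^c)$ to be independent of $C$ given $\gamma$, on $E$. We impose the following instances, where $C'$ is a fair event independent of $(\gamma,1_{H_1},1_{H_2})$.

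| $E$ | $F$ | $F'$ |
|---|---|---|
| $\mathrm{Zero}(\eta_1)$ | the null event | $H_1$ |
| $\mathrm{One}(\eta_1)$ | the sure event | $H_1$ |
| $\mathrm{Mul}(\eta_1,\eta_2,\eta_3)$ | $H_1\cap H_2$ | $H_3$ |
| $\mathrm{Avg}(\eta_1,\eta_2,\eta_3)$ | $(H_1\cap C')\cup(H_2\setminus C')$ | $H_3$ |
| $\mathrm{Out}(\eta_1,\dots,\eta_{k+1})$ | $\{\xi_1=\eta_1,\dots,\xi_k=\eta_k\}$ | $H_{k+1}$ |

This completes $\Psi$. Since $\gamma$ takes all values in $D^{k+1}$, the first four rows say that $t$ is a valuation. The last says that $P(\xi_T=x)=t(o(x))$ on the domain of $o$. These numbers sum to 1, so the distribution of $\xi_T$ is the output, which lies in $\mathcal K$.

Conversely, any $Q\in\mathcal K$ is the output of a valuation $t$ on a finite model $D$ of $\varphi$. Draw $\xi_T$ from $Q$. Draw the probes, the universal variables and the fair events uniformly and independently. Define the existential variables by Skolem functions, keep the dummies constant, and generate each $H_j$ by an independent toss with probability $t(\eta_j)$. With the remaining variables and events given their indicated meanings, all conditions hold. □

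## 6. Characterization of the marginal classes

**THEOREM 6.1** *For $\mathcal K\subset\mathcal P_+(T)$ the following conditions are equivalent.*

(a) *$\mathcal K$ is admissible.*

(b) *$\mathcal K=\mathcal M_+(\mathcal L)^T$ for a list $\mathcal L$ over a finite set $N\supset T$.*

(c) *There is a list as in* (b) *for which, moreover, $\mathcal M(\mathcal L)^T=\mathcal P(T)$.*

*For an admissible $\mathcal K$, the lists can be computed from an enumeration of $\mathcal K$.*

**Remark** Marginalization in two steps is marginalization in one step. Hence, in the strictly positive framework, the admissible classes form the least precollapsible family that contains the models of all structural imsets. Condition (c) is an extreme form of Example 5.1 in [14]: a list whose marginals are unconstrained when zeros are allowed may impose any admissible constraint when they are not.

**Proof.** (b)⇒(a). The one-point distribution satisfies every list. Products preserve conditional independence and strict positivity. A splitting of $P^T$ extends to a splitting of $P$ that leaves the other variables unchanged. For disjoint $A,B,C$, it multiplies both sides of $P^{ABC}P^C=P^{AC}P^{BC}$ by the same factors $r_i$. Finally, for each domain over $N$, the Tarski–Seidenberg theorem computes the set of marginals as a semialgebraic set over $\mathbb Q$.

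(a)⇒(b). If $|T|=1$, take the empty list. Otherwise Lemmas 5.2 and 5.1 give a system $\Phi$ with a coin such that $\mathcal S_c(\Phi)=\mathcal K$. The class $\mathcal K$ is closed under all finite products, so Lemma 4.2 gives $\Phi'$ with $\mathcal S(\Phi')=\mathcal K$. It is closed under splitting, so Theorem 3.1 gives $\mathcal L$ with $\mathcal M_+(\mathcal L)^T=\mathcal K$.

(b)⇒(c). Replace each statement $A\perp B\mid C$ by the two statements $A\perp B\mid CD$ and $A\perp D\mid BC$, with a new variable $D$ each time. For strictly positive distributions these imply $A\perp B\mid C$, by the intersection property. Conversely, they follow from it when $D$ has one state. So the class of marginals of strictly positive distributions is unchanged. If zeros are allowed, both statements can always be satisfied by letting $D$ be a copy of $B$.

The implication (c)⇒(b) is trivial. □

## 7. Examples

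**Example 7.1** Fix $Q\in\mathcal P_+(T)$ with algebraic entries. The splittings of the product powers of $Q$, including the empty power, form an admissible class. So conditional independence among strictly positive variables can prescribe the numerical values of a marginal, up to the two operations that it cannot exclude.

**Example 7.2** Let $T$ consist of two settings $x,y$ and two outcomes $a,b$. Consider the strictly positive $P$ such that
$$P(a,b|x,y)=\operatorname{tr}\rho\,(E_a^x\otimes F_b^y)$$
for a state $\rho$ and positive operator-valued measurements $E^x,F^y$ on finite-dimensional spaces. For each domain and dimension this condition is semialgebraic over $\mathbb Q$. Tensor products give closure under products. Repeating settings and rescaling the measurement operators gives closure under splitting. Hence this class is $\mathcal M_+(\mathcal L)^T$ for a single list $\mathcal L$.

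For undirected graphs, collapsibility has a simple graphical criterion [5]. For lists, the corresponding question is not even arithmetical.

**THEOREM 7.1** *Let $|T|=2$.*

(a) *It is $\Pi^1_1$-complete to decide, given a list $\mathcal L$ over $N\supset T$, whether $\mathcal M_+(\mathcal L)^T=\mathcal M_+(\mathcal L_0)$ for some list $\mathcal L_0$ over $T$.*

(b) *There is a fixed list $\mathcal L$ for which membership of rational distributions in $\mathcal M_+(\mathcal L)^T$ is undecidable. For this list, no computable function of a rational member bounds the size of the smallest domain of an extension in $\mathcal M_+(\mathcal L)$.*

**Proof.** For $P\in\mathcal P_+(T)$ put
$$\chi(P)=\sum_{x,y}\frac{P(x,y)^2}{P(x)P(y)}-1.$$
Both $1+\chi$ and the rank of the table $P$ are multiplicative under products and invariant under splitting. For rank 1 we have $\chi=0$. For rank 2, $\chi$ is the squared maximal correlation, which lies in $(0,1)$ by strict positivity. The symmetric $2\times2$ table with diagonal entries $(1+r)/4$ and off-diagonal entries $(1-r)/4$ has $\chi=r^2$.

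Let $U$ be the union of a computable sequence of closed rational intervals, points included. By these facts the class
$$\mathcal K_U=\{P\in\mathcal P_+(T);\ \operatorname{rank}P\ne2\ \text{ or }\ \chi(P)\in U\}$$
is admissible.

(a) Well-foundedness of computable trees of finite sequences of positive integers is $\Pi^1_1$-complete [13]. Given such a tree, let $U$ consist of all rationals and of the closed continued-fraction intervals of the sequences outside the tree. Then $(0,1)\setminus U$ corresponds to the set of infinite branches. So $\mathcal K_U=\mathcal P_+(T)$ iff the tree is well-founded. The only other class $\mathcal M_+(\mathcal L_0)$ consists of the tables of rank 1, and it never equals $\mathcal K_U$. Theorem 6.1 now gives hardness.

For the upper bound, there are finitely many candidates $\mathcal L_0$. For each, the equality is a universal statement about a real table $P$. Membership of $P$ in either class is arithmetical in $P$, by enumerability.

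(b) Let $U=\{1/n^2;\ n\in W\}$, where $W\subset\{2,3,\dots\}$ is recursively enumerable and undecidable. The symmetric table with $r=1/n$ lies in $\mathcal K_U$ iff $n\in W$. Apply Theorem 6.1 to $\mathcal K_U$. A computable bound on the domain would make membership decidable by the Tarski–Seidenberg theorem. □

## 8. Discussion

The closest earlier work concerns distributions with zeros. Li [10] and Kühne and Yashfe [7] proved that conditional independence implication is undecidable. Li had earlier obtained this with a binary cardinality constraint [8], which plays the role of our coin. In [9] he defined many distributions by first-order formulas about independence. Those formulas use negation and universal quantifiers, neither of which marginalization provides. For regular Gaussian distributions, Boege [1] showed that conditional independence constraints can require arbitrary real algebraic numbers. For directed acyclic graphs, Evans introduced a class of graphs closed under marginalization [2] and determined the equality constraints on the marginals [3].

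Several ideas in Sections 4 and 5 have precedents. The passage from a first-order description to its closure under products is modelled on McKenzie's theorem on spectra of identities [11]. The families $F_v(I)$ are a finite version of Tsirelson's Boolean algebras of independent $\sigma$-fields [16]. Real arithmetic is expressed by probabilistic independence, in a logic with labelled values, in [6].

Theorem 6.1 concerns strictly positive distributions only, and its proof uses positivity in an essential way. Lemma 3.2(a) fails with zeros, since one may take $S=Z=M=B$. Structural imsets are not precollapsible with zeros either: the marginals of the instrumental variable graph have no conditional independence in common, yet they satisfy Pearl's inequality [12]. Finally, the lists constructed here are large, and we do not know the least number of variables for which Theorem 7.1(b) holds.

## References

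1. Boege, T. (2021) Incidence geometry in the projective plane via almost-principal minors of symmetric matrices, arXiv:2103.02589.
2. Evans, R.J. (2016) Graphs for margins of Bayesian networks, *Scandinavian Journal of Statistics*, **43**, pp. 625–648.
3. Evans, R.J. (2018) Margins of discrete Bayesian networks, *The Annals of Statistics*, **46**, pp. 2623–2656.
4. Fagin, R. (1974) Generalized first-order spectra and polynomial-time recognizable sets, in *Complexity of Computation*, SIAM–AMS Proceedings, **7**, pp. 43–73.
5. Frydenberg, M. (1990) Marginalization and collapsibility in graphical interaction models, *The Annals of Statistics*, **18**, pp. 790–805.
6. Hannula, M., Kontinen, J., Van den Bussche, J. and Virtema, J. (2020) Descriptive complexity of real computation and probabilistic independence logic, in *Proceedings of LICS 2020*, pp. 550–563.
7. Kühne, L. and Yashfe, G. (2022) On entropic and almost multilinear representability of matroids, arXiv:2206.03465.
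8. Li, C.T. (2021) The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint, arXiv:2104.05634.
9. Li, C.T. (2021) First-order theory of probabilistic independence and single-letter characterizations of capacity regions, arXiv:2108.07324.
10. Li, C.T. (2023) Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Transactions on Information Theory*, **69**, pp. 3493–3510. Propositions are numbered as in arXiv:2205.11461.
11. McKenzie, R. (1975) On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model, *The Journal of Symbolic Logic*, **40**, pp. 186–196.
12. Pearl, J. (1995) On the testability of causal models with latent and instrumental variables, in *Uncertainty in Artificial Intelligence*, **11**, pp. 435–443.
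13. Rogers, H. (1967) *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York.
14. Studený, M. (1997) On marginalization, collapsibility and precollapsibility, in *Distributions with Given Marginals and Moment Problems*, Kluwer, Dordrecht, pp. 191–198.
15. Studený, M. (2005) *Probabilistic Conditional Independence Structures*. Springer, London.
16. Tsirelson, B. (2014) Noise as a Boolean algebra of σ-fields, *The Annals of Probability*, **42**, pp. 311–353.
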